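\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Short proofs for the KdV-B equation on a half-line]{Small-data well-posedness and linear controllability for the Korteweg--de Vries--Burgers equation on a half-line: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the well-posedness theorem of Esquivel and Rivas for the Korteweg--de Vries--Burgers equation on the negative half-line with Dirichlet and Neumann data. It applies to small compatible data in $H^s$, for $s\ge0$ with $s\neq 3m+\frac12,\,3m+\frac32$ ($m=0,1,\dots$). It uses no Bourgain spaces and no nonlinear interpolation, and it yields uniqueness in all of $C([0,T];L^2)$. The original statement also allows $s=3m+\frac32$, and we show that it is false there. For the linear equation we reprove the failure of null controllability with bounded energy, and we prove exact controllability in $L^2_{loc}$. The weighted continuity near the final time asserted in the original controllability theorem is false, and we find the exponential weights for which it holds.
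\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the Korteweg--de Vries--Burgers (KdV-B) equation on a half-line. On the positive half-line its initial boundary value problem (IBVP) takes one boundary condition. On the negative half-line it takes two:
\begin{equation}\label{left}
\begin{cases}
u_t+u_{xxx}-u_{xx}=\frac12(u^2)_x, & x<0,\ 0<t<T,\\
u(x,0)=u_0(x), & x<0,\\
u(0,t)=h(t),\quad u_x(0,t)=g(t), & 0<t<T.
\end{cases}
\end{equation}
After replacing $u(x,t)$ by $-u(-x,t)$ and renaming the data, \eqref{left} becomes
\begin{equation}\label{ibvp}
\begin{cases}
u_t-u_{xxx}-u_{xx}=\frac12(u^2)_x, & x>0,\ 0<t<T,\\
u(x,0)=u_0(x), & x>0,\\
u(0,t)=h(t),\quad u_x(0,t)=g(t), & 0<t<T,
\end{cases}
\end{equation}
and we work with this form throughout.

The equation goes back to Su and Gardner \cite{SG}, as a model for long waves subject to both dispersion and viscosity. On the line it is well-posed in $H^s$ for $s>-1$ by Molinet and Ribaud \cite{MR}, and for $s=-1$ by Molinet and Vento \cite{MV}. Bona, Sun and Zhang \cite{BSZ08} treated the problem with one boundary condition, and Holmer \cite{Holmer} treated the KdV equation on both half-lines. Esquivel and Rivas \cite{ER} studied \eqref{ibvp} for small data and $s\ge0$. Their argument relies on a bilinear estimate in Bourgain spaces, on pseudodifferential bounds for the boundary operators, and on nonlinear interpolation for large $s$.

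The Burgers term makes these tools unnecessary. Its effect, and that of the boundary, can be read from the identity
\begin{equation}\label{energy}
\Re\int_0^\infty (z_{xxx}+z_{xx})\bar z\,dx=-\int_0^\infty|z_x|^2dx+\Big[\tfrac12|z_x|^2-\Re\,(z_{xx}+z_x)\bar z\Big]_{x=0}.
\end{equation}
We count a time derivative as three space derivatives, as one does with the factor two for the heat equation \cite{LM}. In this scale the inverse of the linear operator gains two derivatives. The nonlinear term loses two, one through $\partial_x$ and one through an $L^4$ Sobolev embedding. Hence one contraction argument serves for all $s$. We apply it first on the line, and then to a boundary correction that vanishes for $t<0$. Uniqueness follows from \eqref{energy} at the level of $H^{-1}$.

Several ingredients are borrowed. The boundary operator is the Laplace transform formula of \cite{BSZ02,BSZ08,ER}. The use of $L^2_tH^1_x$ smoothing to handle the nonlinear term is familiar from the KdV equation on an interval \cite{BSZ03}, and Nguyen \cite{Nguyen} proves linear trace estimates like ours, at $s=0$, for a periodic KdV-B equation. The weighted sum of two norms in Section~\ref{sec:wp} is a device from \cite{MR}. Energy estimates in $H^{-1}$ are a standard route to uniqueness for nonlinear diffusion equations.

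For the linear KdV equation on a half-line, Rosier \cite{R00} proved that null controllability fails for solutions of bounded energy, and that exact controllability holds for locally square integrable solutions. Gallego \cite{Gallego} and Esquivel and Rivas \cite{ER} adapted his method, which rests on Carleman estimates and an approximation theorem, to the KdV-B equation. We obtain the negative result from one Fourier transform; see \cite{MZ,KO} for related arguments for the heat equation. For the positive result we keep the series construction of \cite{R00}, but we replace the Carleman, Ingham and Holmgren theorems by an explicit right inverse that is local in time. This idea comes from fundamental solutions supported in a strip \cite{Jones,R02} and from the flatness method \cite{MRRR}.

Two statements of \cite{ER} cannot be proved as printed. The well-posedness theorem \cite[Theorem 2.2]{ER} fails at $s=3m+\frac32$, and the weighted continuity in \cite[Theorem 2.4]{ER} fails for every weight considered there. We give counterexamples to both and prove everything else in the three main theorems of \cite{ER}.

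Section~\ref{sec:main} fixes the notation and states the results. Section~\ref{sec:lin} contains the estimates, and Section~\ref{sec:wp} completes the proof of well-posedness. Section~\ref{sec:con}, on controllability, is independent of these two. Appendix~\ref{app:facts} lists the facts on Sobolev spaces that we quote, and Appendix~\ref{app:exc} treats $s=3m+\frac32$.

\section{Notation and main results}\label{sec:main}

Data and solutions are real-valued, and all the solution operators below preserve real functions. We write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and $\|\cdot\|$ is the norm of $L^2(\R^+)$. The space $H^\sigma(I)$ consists of the restrictions to $I$ of elements of $H^\sigma(\R)$. A hat or $\F$ denotes the Fourier transform, with $(\xi,\tau)$ dual to $(x,t)$. Put
\[
q(\zeta)=\zeta^2+\zeta^3,\qquad A=q(\partial_x),\qquad P=\partial_t-A,\qquad L=P+1,
\]
so that $P(e^ty)=e^tLy$. For real $\beta$ and $\xi$,
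\begin{equation}\label{req}
\Re q(\beta+i\xi)=q(\beta)-(1+3\beta)\xi^2 .
\end{equation}
Identity \eqref{energy} holds whenever $z\in H^1(\R^+)$ and $Az\in L^1+L^2$. Indeed, $z_{xx}+z_x$ is then continuous, bounded and square integrable, so one may integrate by parts.

For $I=\R$ or $\R^+$ and $s\ge0$, let
\[
Y^s(I)=L^2(\R_t;H^s(I))\cap H^{s/3}(\R_t;L^2(I)).
\]
The norm of $Y^s(\R)$ is equivalent to $\|w^s\widehat u\|_{L^2}$, where
\[
w(\xi,\tau)=1+|\xi|+|\tau|^{1/3}.
\]
The solution space $X^s(I)$ consists of those $u\in Y^{s+1}(I)$ for which
\[
u\in C_b(\R_t;H^s(I)),\qquad u\in C_b\big(\bar I;H^{\frac{s+1}3}(\R_t)\big),\qquad u_x\in C_b\big(\bar I;H^{\frac s3}(\R_t)\big),
\]
with the sum of the four norms. Here $C_b$ means bounded and continuous. For data $d=(u_0,h,g)$ we set
\[
\|d\|_s=\|u_0\|_{H^s(\R^+)}+\|h\|_{H^{\frac{s+1}3}(0,T)}+\|g\|_{H^{\frac s3}(0,T)}.
\]

Let $\phi_0=u_0$ and $\phi_{k+1}=A\phi_k+\frac12\partial_x\sum_{j=0}^k\binom kj\phi_j\phi_{k-j}$ be the formal time derivatives of the solution at $t=0$. As in \cite{BSZ03}, the data are \emph{$s$-compatible} if $\|d\|_s<\infty$ and, for integers $k\ge0$,
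\begin{equation}\label{compat}
h^{(k)}(0)=\phi_k(0)\ \text{ when } 3k+\tfrac12<s,\qquad g^{(k)}(0)=\phi_k'(0)\ \text{ when } 3k+\tfrac32<s .
\end{equation}

The first notion of solution below is that of \cite{BSZ04,ER}. The second is wider.

\begin{definition}
A function $u\in C([0,T];H^s(\R^+))$ is a \emph{mild solution} of \eqref{ibvp} if it is the limit in this space of solutions $u_n\in C([0,T];H^3(\R^+))\cap C^1([0,T];L^2(\R^+))$ whose data $d_n$ satisfy $\|d_n-d\|_s\to0$.

A function $u\in C([0,T];L^2(\R^+))$ is a \emph{weak solution} if it solves the equation in distributions, $u(\cdot,0)=u_0$, and for each $\psi\in C_c^\infty(0,T)$ the average $U=\int u\psi\,dt$ satisfies $U(0)=\int h\psi\,dt$ and $U'(0)=\int g\psi\,dt$.
\end{definition}

The equation gives $\big(U''+U'+\frac12\int u^2\psi\,dt\big)'=-\int u\psi'dt$. Hence $U\in C^1([0,1])$, with continuous dependence on $u\in C([0,T];L^2)$. The boundary conditions therefore make sense and pass to limits. In particular, mild solutions are weak solutions.

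The results are the following.

\begin{itemize}
\item Well-posedness for small data.
\end{itemize}

\begin{theorem}\label{thm:wp}
Let $T>0$ and $s\ge0$, with $s\ne3m+\frac12$ and $s\neq3m+\frac32$ for $m=0,1,2,\dots$. There is $r=r(s,T)>0$ such that, for all $s$-compatible data with $\|d\|_0\le r$, problem \eqref{ibvp} has a mild solution $u\in C([0,T];H^s(\R^+))$. It is the only weak solution with these data. If $d,\tilde d$ are two such data and $\|d\|_s,\|\tilde d\|_s\le M$, then
\begin{equation}\label{lip}
\|u-\tilde u\|_{C([0,T];H^s(\R^+))}\le C(s,T,M)\,\|d-\tilde d\|_s .
\end{equation}
\end{theorem}

Since $\|d\|_0\lesssim\|d\|_s$, this contains \cite[Theorem 2.2]{ER} except at $s=3m+\frac32$, where that theorem is false by Proposition~\ref{prop:exc}.

\begin{itemize}
\item Failure of null controllability with bounded energy.
\end{itemize}

As in \cite{R00,ER}, the control problems concern the linear equation, and the boundary values are left free since they are the controls. The next result is \cite[Theorem 2.3]{ER} with an explicit initial state.

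\begin{theorem}\label{thm:no}
Let $T>0$ and $u_0(x)=e^{-x}$. If $u\in L^\infty(0,T;L^2(\R^+))$ solves $Pu=0$ in $\R^+\times(0,T)$ and $u(\cdot,0)=u_0$, then $u(\cdot,T)\ne0$.
\end{theorem}

\begin{itemize}
\item Exact controllability in $L^2_{loc}$.
\end{itemize}

Write $L^2_{loc}=L^2_{loc}([0,\infty))$ and, for $\beta\in\R$, $L^2_\beta=L^2(\R^+,e^{-2\beta x}dx)$.

\begin{theorem}\label{thm:yes}
Let $0<\epsilon<T$ and $u_0\in L^2(\R^+)$.
\begin{enumerate}
\item[(i)] For every $u_T\in L^2_{loc}$ there is $u\in C([0,T];L^2_{loc})\cap C([0,\epsilon];L^2(\R^+))$ such that $Pu=0$ in $\R^+\times(0,T)$, $u(\cdot,0)=u_0$ and $u(\cdot,T)=u_T$.
\item[(ii)] If $\epsilon<T/2$, $\beta\le-\frac13$ and $u_T\in L^2_\beta$, one can also require $u\in C([T-\epsilon,T];L^2_\beta)$.
\item[(iii)] If $\beta>-\frac13$, some $u_T\in L^2_\beta$ is not the final value of any solution of $Pu=0$ in $C([T-\epsilon,T];L^2_\beta)$.
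\end{enumerate}
\end{theorem}

In \cite[Theorem 2.4]{ER} the conclusion of (ii) is asserted for $\beta>0$. Part (iii) disproves this, and part (i) gives the rest of that theorem. The threshold in (ii) mirrors the hypothesis of \cite[Theorem 1.2]{Gallego}, where the third derivative has the opposite sign.

\section{Analysis of the linear KdV-B equation}\label{sec:lin}

In this section $s\ge0$ is arbitrary. We fix an extension operator $E$ as in (A1) of Appendix~\ref{app:facts}, with $N>s+4$. Acting in $x$, it maps $Y^\sigma(\R^+)$ to $Y^\sigma(\R)$ for $0\le\sigma\le N$ and preserves supports in time. Once $E$ is fixed, none of the formulas below depends on $s$.

\subsection{Initial value problem in $\R$}

The symbol of $L$ is $p=1+\xi^2+i(\tau+\xi^3)$, and $L^{-1}$ denotes the Fourier multiplier $1/p$.

\begin{lemma}\label{lem:main}
If $w^{s-1}\widehat f\in L^2(\R^2)$, then $\|L^{-1}f\|_{X^s(\R)}\lesssim\|w^{s-1}\widehat f\|_{L^2}$.
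\end{lemma}

\begin{proof}
Write $\tau=-\kappa^3$. Then
\begin{equation}\label{symbol}
|p|\gtrsim w^2\langle\xi-\kappa\rangle .
\end{equation}
For $|\xi-\kappa|\le1$ this follows from $\Re p=1+\xi^2$. Otherwise it follows from $|\xi^3-\kappa^3|\ge\frac12|\xi-\kappa|(\xi^2+\kappa^2)$. Since $|d\tau|=3\kappa^2|d\kappa|\le3w^2|d\kappa|$, we deduce
\begin{equation}\label{integrals}
\sup_\xi\int\frac{w^2}{|p|^2}\,d\tau+\sup_\tau\int\frac{w^4}{|p|^2}\,d\xi\lesssim\int\frac{d\kappa}{\langle\kappa\rangle^2}<\infty .
\end{equation}
By density we may take $\widehat f\in C_c^\infty$. Let $z=L^{-1}f$. The bound in $Y^{s+1}$ is immediate from \eqref{symbol}. By Cauchy--Schwarz and \eqref{integrals}, for $j=0,1$,
\begin{align*}
\Big(\int\langle\xi\rangle^s|\widehat z|\,d\tau\Big)^2&\lesssim\int w^{2s-2}|\widehat f|^2d\tau,\\
\Big(\int\langle\tau\rangle^{\frac{s+1-j}3}|\xi|^j|\widehat z|\,d\xi\Big)^2&\lesssim\int w^{2s-2}|\widehat f|^2d\xi .
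\end{align*}
Integration in the remaining variable bounds the other three norms.
\end{proof}

\begin{proposition}\label{prop:line}
There is a bounded linear operator $W_\R:H^s(\R)\times Y^s(\R)\to X^s(\R)$ such that $y=W_\R(\phi,F)$ satisfies $Ly=F_x$ for $t>0$ and $y(\cdot,0)=\phi$.
\end{proposition}

\begin{proof}
Take a real Schwartz function $\chi$ with $\chi(t)=e^{-t}$ for $t\ge0$, and put
\[
S\phi=\F_\xi^{-1}\big[e^{-it\xi^3}\chi(t\langle\xi\rangle^2)\widehat\phi(\xi)\big].
\]
Then $S\phi=\phi$ at $t=0$, and $LS\phi=0$ for $t>0$. The space-time Fourier transform of $LS\phi$ is $\widehat\eta(\sigma)\widehat\phi(\xi)$, where $\eta=\chi'+\chi$ and $\sigma=(\tau+\xi^3)/\langle\xi\rangle^2$. As $\langle\xi\rangle\le w\lesssim\langle\xi\rangle\langle\sigma\rangle$ and $d\tau=\langle\xi\rangle^2d\sigma$, Lemma~\ref{lem:main} gives
\[
\|S\phi\|_{X^s(\R)}^2\lesssim\iint\langle\xi\rangle^{2s}\langle\sigma\rangle^{2s}|\widehat\eta(\sigma)\widehat\phi(\xi)|^2d\sigma\,d\xi\lesssim\|\phi\|_{H^s}^2 .
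\]
The same lemma bounds $z=L^{-1}F_x$ in $X^s(\R)$. Set $W_\R(\phi,F)=z+S(\phi-z(\cdot,0))$.
\end{proof}

\subsection{Boundary value problem}

\begin{lemma}\label{lem:roots}
For $\Re\lambda\ge1$, the equation $q(\zeta)=\lambda$ has exactly two roots $\zeta_1,\zeta_2$ with negative real part. They are holomorphic in $\lambda$, and
\[
\Re\zeta_j\le-\tfrac13,\qquad|\zeta_j|\le2|\lambda|^{1/3},\qquad|\zeta_1-\zeta_2|\gtrsim|\lambda|^{1/3}.
\]
\end{lemma}

\begin{proof}
By \eqref{req}, $\Re q\le\frac4{27}$ on the strip $|\Re\zeta|\le\frac13$, so no root enters this strip. At $\lambda=2$ the roots are $1$ and $-1\pm i$, which gives the count. All three roots have modulus at most $2|\lambda|^{1/3}$, because $|q(\zeta)|\ge\frac12|\zeta|^3$ for $|\zeta|\ge2$. The product of their squared differences is the discriminant $4\lambda-27\lambda^2$, of modulus at least $23|\lambda|^2$. So each difference has modulus comparable to $|\lambda|^{1/3}$. In particular the roots are simple, hence holomorphic.
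\end{proof}

\begin{proposition}\label{prop:bdry}
There is a bounded linear operator
\[
W_{bdr}:H^{\frac{s+1}3}(\R)\times H^{\frac s3}(\R)\times Y^s(\R^+)\to X^s(\R^+)
\]
such that $v=W_{bdr}(a,b,F)$ satisfies $Lv=F_x$ in $\R^+\times\R$, $v(0,\cdot)=a$ and $v_x(0,\cdot)=b$. If $a$, $b$ and $F$ vanish for $t<0$, so does $v$.
\end{proposition}

\begin{proof}
Evaluate the roots at $\lambda=1+i\tau$ and define
\[
B(a,b)=\F_\tau^{-1}\Big[\frac{\zeta_2\widehat a-\widehat b}{\zeta_2-\zeta_1}\,e^{\zeta_1x}+\frac{\widehat b-\zeta_1\widehat a}{\zeta_2-\zeta_1}\,e^{\zeta_2x}\Big].
\]
This solves the problem with $F=0$. By Lemma~\ref{lem:roots}, it is bounded in $X^s(\R^+)$ once we show that
\begin{equation}\label{layer}
\|z\|_{X^s(\R^+)}\lesssim\|\langle\tau\rangle^{\frac{s+1}3}c\|_{L^2}\qquad\text{for } z=\F_\tau^{-1}[c(\tau)e^{\zeta_jx}].
\end{equation}
We may assume $c\in C_c^\infty$. For $x\ge0$ and $\sigma\ge0$ we have $|e^{\zeta_jx}|\le1$ and $\|e^{\zeta_jx}\|_{H^\sigma(\R^+)}\lesssim\langle\tau\rangle^{\sigma/3}$. Plancherel's theorem then bounds every norm in \eqref{layer} except $\sup_t\|z(t)\|_{H^s}$.

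For this last norm, use $Lz=0$ and integrate \eqref{energy} over $(-\infty,t)$. With all functions on the right evaluated at $x=0$,
\[
\|z(t)\|^2\le\|z_x\|_{L^2(\R)}^2+2\|\mathbf 1_{(-\infty,t)}z\|_{H^{1/3}(\R)}\|z_{xx}+z_x\|_{H^{-1/3}(\R)}\lesssim\|\langle\tau\rangle^{\frac13}c\|_{L^2}^2
\]
by (A3). Differentiation in $x$ multiplies $c$ by $\zeta_j$, so the desired bound holds for every integer $s$. Interpolation of the linear map $c\mapsto z(t)$ gives it for all $s\ge0$, which proves \eqref{layer}.

For general $F$, let $y=L^{-1}\partial_xEF$, which lies in $X^s(\R)$ by Lemma~\ref{lem:main}, and set
\[
W_{bdr}(a,b,F)=y+B\big(a-y(0,\cdot),\,b-y_x(0,\cdot)\big).
\]
For fixed $\xi$, respectively fixed $x\geq0$, the multipliers defining $L^{-1}$ and $B$ are bounded holomorphic functions of $\lambda$ in $\Re\lambda\ge1$. By the Paley--Wiener theorem they preserve vanishing for $t<0$.
\end{proof}

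\subsection{The product estimate}

\begin{proposition}\label{prop:prod}
Let $\theta\in C_c^\infty(\R_t)$. On $I=\R$ and on $I=\R^+$,
\[
\|\theta uv\|_{Y^s}\lesssim\|u\|_{Y^{s+1}}\|v\|_{Y^1}+\|u\|_{Y^1}\|v\|_{Y^{s+1}} .
\]
\end{proposition}

\begin{proof}
Multiplication by $\theta$ is bounded on $Y^s$, so we may drop it. Using $E$, we may take $I=\R$. The inequality $\|u\|_{L^\infty_x}^2\le\|u\|_{L^2_x}\|u_x\|_{L^2_x}$ and the embedding $H^{1/3}(\R_t;L^2)\subset L^6(\R_t;L^2)$ give
\[
\|u\|_{L^4(\R^2)}^4\le\|u_x\|_{L^2_tL^2_x}\|u\|_{L^6_tL^2_x}^3\lesssim\|u\|_{Y^1}^4 .
\]
By H\"older and Plancherel, $\|f_1*f_2\|_{L^2}\lesssim\|wf_1\|_{L^2}\|wf_2\|_{L^2}$. Since $w$ is subadditive,
\[
w^s|\widehat{uv}|\lesssim(w^s|\widehat u|)*|\widehat v|+|\widehat u|*(w^s|\widehat v|),
\]
and the estimate follows.
\end{proof}

\section{Well-posedness of the nonlinear KdV-B equation}\label{sec:wp}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
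Fix $\theta\in C_c^\infty(\R)$ with $\theta(t)=\frac12e^t$ on $[0,T]$. For $u=e^ty$ the equation in \eqref{ibvp} reads $Ly=(\theta y^2)_x$.

Let $\varepsilon=\min(1,r/M)$. On each of our spaces, let $\tn{\cdot}$ be the norm with exponent $0$ plus $\varepsilon$ times the norm with exponent $s$. Then $\tn d\le2r$. The operators $W_\R$ and $W_{bdr}$ are bounded in these norms, and Proposition~\ref{prop:prod} gives
\[
\tn{\theta uv}_Y\lesssim\tn u_X\tn v_X .
\]
The constants do not depend on $\varepsilon$, so $r$ will not depend on $M$.

\smallskip\noindent\emph{Step 1. The problem on the line.}
For small $r$, the map
\[
y\mapsto W_\R(Eu_0,\theta y^2)
\]
is a contraction on a ball of radius $O(r)$ in $(X^s(\R),\tn\cdot)$. Its fixed point $y$ is a Lipschitz function of $d$. The function $\bar u=e^ty$ solves $\bar u_t=A\bar u+\frac12(\bar u^2)_x$ on $\R\times(0,T)$, with $\bar u(\cdot,0)=Eu_0$. Since $H^\sigma$ is an algebra for $\sigma>\frac12$, repeated differentiation of this equation gives
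\begin{equation}\label{taylor}
\bar u\in C^k([0,T];H^{s-3k}),\qquad\partial_t^k\bar u(\cdot,0)=\phi_k\ \text{ on }\R^+,\qquad\text{for } 3k\le s .
\end{equation}

\smallskip\noindent\emph{Step 2. The boundary correction.}
On $(0,T)$ put
\begin{equation}\label{ab}
a=e^{-t}\big(h-\bar u(0,\cdot)\big)\in H^{\frac{s+1}3},\qquad b=e^{-t}\big(g-\bar u_x(0,\cdot)\big)\in H^{\frac s3}.
\end{equation}
By \eqref{compat} and \eqref{taylor}, $a^{(k)}(0)=0$ for $k<\frac{s+1}3-\frac12$ and $b^{(k)}(0)=0$ for $k<\frac s3-\frac12$. The hypothesis on $s$ says that neither of these two bounds is an integer. By (A2) and (A1) we can therefore extend $a$ and $b$ by zero to $t<0$, and by reflection to $t>T$. The extended pair has norm $O(r)$ and is a Lipschitz function of $d$.

Consider the closed subspace of $X^s(\R^+)$ formed by the functions that vanish for $t<0$. By Proposition~\ref{prop:bdry}, the map
\[
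v\mapsto W_{bdr}\big(a,b,\theta v(v+2y)\big)
\]
preserves it. For small $r$ this map is a contraction on a ball of radius $O(r)$, and its fixed point $v$ is a Lipschitz function of $d$. By continuity in time, $v(\cdot,0)=0$. For $x>0$ and $0<t<T$ we have $L(y+v)=(\theta(y+v)^2)_x$. Thus
\[
u=e^t(y+v)
\]
solves \eqref{ibvp}, lies in $C([0,T];H^s(\R^+))$, and satisfies \eqref{lip}.

\smallskip\noindent\emph{Step 3. The solution is mild.}
If $s\ge3$, the equation gives $u\in C^1([0,T];L^2)$, and we take $u_n=u$. Let $s<3$, and reduce $r$ so that Steps 1 and 2 apply with $2r$ for both exponents $s$ and $3$.

Approximate $d$ in $\|\cdot\|_s$ by smooth data $d_n$, and adjust $h_n$ and $g_n$ so that $h_n(0)=u_{0,n}(0)$ and $g_n(0)=u_{0,n}'(0)$. The adjustments can be made to tend to zero. Indeed, if one of these conditions occurs in \eqref{compat}, its defect tends to zero. If it does not occur, the value at $0$ can be changed by a smooth function of arbitrarily small norm, by (A2).

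The $d_n$ are $3$-compatible, so for large $n$ they give solutions $u_n\in C([0,T];H^3)\cap C^1([0,T];L^2)$. These coincide with the solutions constructed with exponent $s$, since the Picard iterates starting from $0$ are the same. By \eqref{lip}, $u_n\to u$ in $C([0,T];H^s)$.

\smallskip\noindent\emph{Step 4. Uniqueness.}
Let $u,\tilde u$ be weak solutions with the same data. Put $z=u-\tilde u$ and $G=\frac12(u+\tilde u)z$, so that $Pz=G_x$. The operator
\[
Rf(x)=\int_0^\infty e^{-x'}f(x+x')\,dx'
\]
inverts $1-\partial_x$ on $\R^+$ and commutes with derivatives. Hence $Z=Rz\in C([0,T];H^1)$ satisfies
\[
Z-Z_x=z,\qquad PZ=RG-G,\qquad\|RG-G\|_{L^1}\lesssim\|z\|\lesssim\|Z\|_{H^1}.
\]
Mollify in time. Then $AZ\in L^1+L^2$, so \eqref{energy} applies. Moreover $z=z_x=0$ at $x=0$, that is, $Z=Z_x=Z_{xx}$ there. The bracket in \eqref{energy} thus equals $-\frac32Z(0,t)^2\le0$. Removing the mollification, we find, in distributions on $(0,T)$,
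\[
\frac12\frac d{dt}\|Z\|^2+\|Z_x\|^2\le\|RG-G\|_{L^1}\|Z\|_{L^\infty}\le C\|Z\|_{H^1}^{3/2}\|Z\|^{1/2}\le\|Z_x\|^2+C'\|Z\|^2 .
\]
Since $Z(\cdot,0)=0$, Gronwall's lemma gives $Z=0$, and so $u=\tilde u$.
\end{proof}

\begin{remark}
In Steps 1 and 2, the restriction on $s$ is used only to extend \eqref{ab} by zero. At an excluded exponent, these steps still give a weak solution in $C([0,T];H^s)$ if $\|d\|_s<\infty$, $\|d\|_0$ is small, and the zero extensions of $a$ and $b$ lie in $H^{(s+1)/3}(-\infty,T)$ and $H^{s/3}(-\infty,T)$.
\end{remark}

\section{Controllability}\label{sec:con}

Fix $\varrho\in C^\infty(\R)$ with $\varrho=0$ for $x\le1$ and $\varrho=1$ for $x\ge2$. If $Pu=0$ for $x>0$, then on the whole line
\begin{equation}\label{cut}
P(\varrho u)=f,\qquad f=\varrho Au-A(\varrho u).
\end{equation}
Here $f(t)$ is supported in $[1,2]$, and $\|f(t)\|_{H^{-2}(\R)}\lesssim\|u(t)\|_{L^2(0,3)}$.

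\subsection{Proof of Theorem~\ref{thm:no}}

The equation makes $u$ continuous in time with values in $H^{-3}$, so its end values are defined. Suppose that $u(\cdot,T)=0$. The Fourier transform of \eqref{cut} in $x$ is an ordinary differential equation in $t$, and solving it gives
\[
\widehat{\varrho u_0}(\xi)=-\int_0^Te^{-tq(i\xi)}\widehat f(\xi,t)\,dt .
\]
The right side is an entire function of $\xi$, because $f$ is supported in $1\le x\le2$. Extend $u_0$ by zero. Then $(1-\varrho)u_0$ has compact support, so $\widehat{u_0}$ is entire as well. But $\widehat{u_0}$ is a nonzero multiple of $(1+i\xi)^{-1}$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:yes}}

Functions on $\R^+$ are extended by zero when needed. The operators
\[
S_\beta(t)\phi=e^{\beta x}\F^{-1}\big[e^{tq(\beta+i\xi)}\F(e^{-\beta x}\phi)\big]
\]
produce solutions of $Pu=0$. By \eqref{req}, they are strongly continuous on $e^{\beta x}H^\sigma(\R)$ for $t\ge0$ if $\beta\ge-\frac13$, and for $t\le0$ if $\beta\le-\frac13$.

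Let $\G$ be the set of $f\in C^\infty(\R_t;L^2_{loc})$ such that, for every $\ell>0$, there is $C_\ell$ with
\begin{equation}\label{gevrey}
\sup_t\|\partial_t^kf(t)\|_{L^2(0,\ell)}\le C_\ell^{k+1}k!^2\qquad(k\ge0).
\end{equation}
Cut-off functions and mollifiers of $t$ that obey such bounds can be built from $e^{-1/(t(1-t))}$, $0<t<1$. We call them Gevrey.

\begin{lemma}\label{lem:Q}
For $f\in\G$ there is $Qf\in C(\R;L^2_{loc})$ with $PQf=f$. It vanishes at all times outside the time support of $f$. If $f=0$ for $x<n$, then $Qf=0$ for $x<n$.
\end{lemma}

\begin{proof}
Let $Kf(x)=\int_0^x\omega(x-x')f(x')\,dx'$, where $\omega(x)=e^{-x}-1+x$. Then $AK$ is the identity. Since $0\le\omega(x)\le x^2/2$, the norm of $K^j$ on $L^2(0,\ell)$ is at most $\ell^{3j}/(3j)!$. By \eqref{gevrey}, the series
\[
Qf=-\sum_{j\ge0}K^{j+1}\partial_t^jf
\]
converges in $C^1(\R;L^2(0,\ell))$ for every $\ell$. The series for $PQf$ telescopes to $f$, and the support properties hold term by term.
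\end{proof}

\noindent\emph{Proof of (i).}
Choose $\epsilon'\in(\epsilon,T)$ and a Gevrey function $\vartheta$ equal to $1$ for $t\le\epsilon'$ and to $0$ for $t\geq(\epsilon'+T)/2$. Split $u_T=\sum_{n\ge0}\varphi_n$, where $\varphi_n=\mathbf 1_{(n,n+1)}u_T$, and put
\[
y=S_0(t)u_0,\qquad y_n=S_{-1}(t-T)\varphi_n .
\]
By \eqref{req} and the bound $\langle\xi\rangle^{3k}e^{-c\xi^2}\le C^{k+1}k!^{3/2}$, the functions $\vartheta'y$ and $\vartheta'y_n$ belong to $\G$. Therefore
\[
U=\vartheta y-Q(\vartheta'y),\qquad U_n=(1-\vartheta)y_n+Q(\vartheta'y_n)
\]
are solutions in $C([0,T];L^2_{loc})$. The first equals $y$ on $[0,\epsilon]$ and vanishes at $t=T$. The second vanishes for $t\le\epsilon'$ and equals $\varphi_n$ at $t=T$.

We now correct $U_n$ so that the sum over $n$ converges. Extend $U_n$ by zero to all $t\in\R$. Then $PU_n=-\varphi_n\otimes\delta_T$, and $U_n$ is uniformly continuous on $\R$ with values in $L^2(0,n)$. Take a Gevrey mollifier $\eta$ supported in $(-\delta,0)$, with $\delta<\epsilon'-\epsilon$, and set
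\[
V_n=\eta*_tU_n+Q\big(\varphi_n(x)\eta(t-T)\big).
\]
Then $PV_n=0$, and $V_n$ vanishes for $t\le\epsilon$ and at $t=T$. The second term vanishes for $x<n$. Hence a small enough $\delta=\delta_n$ gives
\[
\sup_t\|U_n(t)-V_n(t)\|_{L^2(0,n)}\le2^{-n}.
\]
The series $u=U+\sum_n(U_n-V_n)$ converges in $C([0,T];L^2_{loc})$ and has the required properties.

\smallskip\noindent\emph{Proof of (ii).}
Take $u=S_\beta(t-T)u_T$ on $[T-\epsilon,T]$. On $[0,T-\epsilon]$, apply (i) with the target $S_\beta(-\epsilon)u_T$. The resulting function is continuous in time with values in $L^2_{loc}$, so it solves the equation across $t=T-\epsilon$.

\smallskip\noindent\emph{Proof of (iii).}
Let $u\in C([T-\epsilon,T];L^2_\beta)$ be a solution with final value $u_T$. Duhamel's formula for \eqref{cut} gives
\[
\varrho u_T=S_\beta(\epsilon)\big(\varrho u(T-\epsilon)\big)+\int_{T-\epsilon}^TS_\beta(T-t)f(t)\,dt .
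\]
The first term lies in $e^{\beta x}H^1(\R)$, because $1+3\beta>0$. For $t\ge0$, the function $e^{tq(\zeta)}$ is bounded on the strip $-\frac13\le\Re\zeta\le\beta$. Shifting the contour shows that $S_\beta(t)=S_{-1/3}(t)$ on $C_c^\infty$, and hence on compactly supported elements of $H^{-2}$. So the second term lies in $e^{-x/3}H^{-2}(\R)$. With $\alpha=\beta+\frac13>0$, we conclude that
\begin{equation}\label{reach}
e^{-\beta x}\varrho u_T\in H^1(\R)+e^{-\alpha x}H^{-2}(\R).
\end{equation}
Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. The functions $\psi_n(x)=n\psi(n^2(x-n))$, $n\ge2$, are orthonormal, and
\[
\|\psi_n\|_{H^{-1}}\lesssim n^{-2},\qquad\|e^{-\alpha x}\psi_n\|_{H^2}\lesssim n^4e^{-\alpha n}.
\]
Thus \eqref{reach} forces $\int e^{-\beta x}u_T\psi_n\,dx=O(n^{-2})$. This fails for $u_T=e^{\beta x}\sum_{n\ge2}n^{-1}\psi_n$, which belongs to $L^2_\beta$. \qed

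\appendix

\section{Facts on Sobolev spaces}\label{app:facts}

For (A1) see \cite[Section 2.9]{Triebel}. For (A2) and (A3) see \cite[Chapter 1, Section 11]{LM}.

\begin{enumerate}
\item[(A1)] For each $N$ there is an extension operator $E$, given by a finite sum of reflections, that is bounded from $H^\sigma(\R^+)$ to $H^\sigma(\R)$ for all $|\sigma|\le N$. Consequently the spaces $H^\sigma(\R^+)$ interpolate in the same way as the spaces $H^\sigma(\R)$.
\item[(A2)] Let $\alpha\ge0$ and $f\in H^\alpha(0,T)$, with $f^{(k)}(0)=0$ for all integers $0\le k<\alpha-\frac12$. Then $f$ is a limit in $H^\alpha(0,T)$ of smooth functions that vanish near $0$. If $\alpha-\frac12$ is not an integer, the extension of $f$ by zero lies in $H^\alpha(-\infty,T)$, with norm at most $C\|f\|_{H^\alpha(0,T)}$.
\item[(A3)] Multiplication by $\mathbf 1_{(-\infty,t)}$ is bounded on $H^{1/3}(\R)$, with a norm independent of $t$.
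\end{enumerate}

\section{The exponents $s=3m+\frac32$}\label{app:exc}

\begin{proposition}\label{prop:exc}
Let $T>0$, $s=3m+\frac32$ and $\delta\ne0$. The data $d=(0,0,\delta t^m/m!)$ are $s$-compatible, but \eqref{ibvp} has no weak solution in $C([0,T];H^s(\R^+))$ with these data. Moreover, \eqref{lip} fails on every ball about $0$ in $\|\cdot\|_s$, even among data $(0,0,g)$ with $g$ smooth and zero near $t=0$.
\end{proposition}

The second assertion shows that further corner conditions would not save the Lipschitz estimate in these norms.

\begin{proof}
All the $\phi_k$ vanish, so \eqref{compat} holds. Suppose that $u$ is such a solution. As in \eqref{taylor}, the functions $z=\partial_t^mu$ and $G=\frac12\partial_t^m(u^2)$ belong to $C([0,T];H^{3/2})$ and vanish at $t=0$. They satisfy $Pz=G_x$, with $z(0,t)=0$ and $z_x(0,t)=\delta$ in the weak sense. Applying \eqref{energy} after mollification in time, we get
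\[
\frac d{dt}\|z\|^2=\delta^2-2\|z_x\|^2+2\int_0^\infty G_xz\,dx=\delta^2+o(1)\qquad(t\to0).
\]
So $\|z(t)\|^2=\delta^2t+o(t)$. On the other hand, $z_t=Az+G_x$ tends to $0$ in $H^{-3/2}$ as $t\to0$. By interpolation,
\[
\|z(t)\|^2\lesssim\|z(t)\|_{H^{-3/2}}\|z(t)\|_{H^{3/2}}=o(t),
\]
which is a contradiction.

By (A2), $\delta t^m/m!$ is the limit in $H^{s/3}(0,T)$ of smooth functions $g_n$ that vanish near $0$. For small $\delta$ and large $n$, Theorem~\ref{thm:wp} with exponent $3m+2$ gives solutions $u_n$ with data $(0,0,g_n)$. If \eqref{lip} held with exponent $s$, they would converge in $C([0,T];H^s)$ to a weak solution with data $d$, and we have seen that there is none.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSZ02} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A non-homogeneous boundary-value problem for the Korteweg--de Vries equation in a quarter plane}, Trans. Amer. Math. Soc. 354 (2002), 427--490.

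\bibitem{BSZ03} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations 28 (2003), 1391--1436.

\bibitem{BSZ04} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{Conditional and unconditional well-posedness for nonlinear evolution equations}, Adv. Differential Equations 9 (2004), 241--265.

\bibitem{BSZ08} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{Non-homogeneous boundary value problems for the Korteweg--de Vries and the Korteweg--de Vries--Burgers equations in a quarter plane}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 1145--1185.

\bibitem{ER} L. Esquivel and I. Rivas, \emph{$L^2$ well-posedness and bounded controllability for the Korteweg--de Vries--Burger equation in a half-plane}, arXiv:2502.06457 (2025).

\bibitem{Gallego} F. A. Gallego, \emph{Controllability aspects of the Korteweg--de Vries Burgers equation on unbounded domains}, arXiv:1702.05631.

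\bibitem{Holmer} J. Holmer, \emph{The initial-boundary value problem for the Korteweg--de Vries equation}, Comm. Partial Differential Equations 31 (2006), 1151--1190.

\bibitem{Jones} B. F. Jones, Jr., \emph{A fundamental solution for the heat equation which is supported in a strip}, J. Math. Anal. Appl. 60 (1977), 314--324.

\bibitem{KO} K. Kalimeris and T. \"Ozsar\i, \emph{An elementary proof of the lack of null controllability for the heat equation on the half line}, arXiv:1908.11579.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II, Springer, 1972.

\bibitem{MRRR} P. Martin, I. Rivas, L. Rosier and P. Rouchon, \emph{Exact controllability of a linear Korteweg--de Vries equation by the flatness approach}, SIAM J. Control Optim. 57 (2019), 2467--2486.

\bibitem{MZ} S. Micu and E. Zuazua, \emph{On the lack of null-controllability of the heat equation on the half-line}, Trans. Amer. Math. Soc. 353 (2001), 1635--1659.

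\bibitem{MR} L. Molinet and F. Ribaud, \emph{On the low regularity of the Korteweg--de Vries--Burgers equation}, Int. Math. Res. Not. 2002, no. 37, 1979--2005.

\bibitem{MV} L. Molinet and S. Vento, \emph{Sharp ill-posedness and well-posedness results for the KdV-Burgers equation: the real line case}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 10 (2011), 531--560.

\bibitem{Nguyen} H.-M. Nguyen, \emph{Local controllability of the Korteweg--de Vries equation with the right Dirichlet control}, arXiv:2302.06237.

\bibitem{R00} L. Rosier, \emph{Exact boundary controllability for the linear Korteweg--de Vries equation on the half-line}, SIAM J. Control Optim. 39 (2000), 331--351.

\bibitem{R02} L. Rosier, \emph{A fundamental solution supported in a strip for a dispersive equation}, Comput. Appl. Math. 21 (2002), 355--367.

\bibitem{SG} C. H. Su and C. S. Gardner, \emph{Korteweg--de Vries equation and generalizations. III. Derivation of the Korteweg--de Vries equation and Burgers equation}, J. Math. Phys. 10 (1969), 536--539.

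\bibitem{Triebel} H. Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, 1983.

\end{thebibliography}

\end{document}
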